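# Optimal privacy guarantees for a relaxed threat model from the second-derivative test

Claude

*Autonomous unpublished manuscript*

## Abstract

A membership inference adversary who lacks the target record does not know in which direction that record moves the output of a mechanism. Kaissis et al. characterised the optimal errors of such an adversary against the Gaussian mechanism by a pair of chi-squared trade-off functions. We give a simpler proof of this theorem, for every dimension, noise level and significance level. It rests on one observation: after reweighting, the advantage of the magnitude test over any other test cannot have a non-negative interior maximum. Applied to a competing attack, this proves optimality. Applied to a coin toss, it identifies the worst-case pair of databases. The proof uses no monotone likelihood ratio, no chi-squared density and no averaging over rotations.

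## 1 Introduction

Machine learning models trained on sensitive data can reveal who contributed to them. *Membership Inference* (MI) is the task of extracting this information, and Differential Privacy (DP) bounds its success even when the adversary knows both candidate databases [1]. Kaissis, Ziller, Kolek, Riess and Rueckert [2] study a *Relaxed Threat Model* (RTM), in which the adversary knows one database but not the record which may have been added to it.

Their central result, Theorem 2 of [2], gives the optimal error rates against the Gaussian Mechanism (GM) in the RTM. Their composition, subsampling and deep learning results build on it. The rates are those of the *magnitude test*, which declares membership when the output is far from its expected value.

Computing the errors of this one test is immediate from the definition of the chi-squared distributions. The work lies in two comparisons: no other available test does better, and no pair of databases is easier to distinguish than one which attains the sensitivity. In this work, we obtain both from the fact that a function's second derivatives along the coordinate axes are non-positive at an interior maximum.

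**Contributions** (1) We prove a *boundary principle*: if the magnitude test rejects at least as often as a competitor for some shift in a compact set, then it also does so for some shift on the boundary of that set. (2) We deduce Theorem 2 of [2] by using this principle twice, allowing all randomised tests as competitors. (3) We note that the principle also covers sets of shifts with no symmetry. (4) For completeness, the Supplementary Material gives short proofs of the other two theorems of [2] by standard arguments. No result of [2] is used in any proof.

## 2 Background

**Related work** Our argument touches three lines of research. The first is the analysis of relaxed adversaries. The chi-squared curves appear in [3] as the errors of the Generalised Likelihood Ratio Test (GLRT). In [2], their optimality is argued through one-sided tests and the Karlin-Rubin theorem [4].

The second is the classical theory of the chi-squared test. Its optimality on spheres goes back to Wald [5] and is treated through invariance in [6]; see [7] for an account of the likelihood ratio averaged over rotations. That its power grows with the shift is a special case of Anderson's inequality [8]. The statistical facts in our Theorem 1 are therefore old, and our contribution is the proof.

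The third supplies our ingredients. The pointwise sign comparison between two tests is the device in the proof of the Neyman-Pearson (NP) lemma [9]. Ruling out an interior maximum by a differential inequality is the textbook proof of the weak maximum principle [10]. Second derivatives of power functions *at the null* are used to define locally optimal tests in [11, 12], whereas we use them at every shift to reach a global conclusion. In one dimension, our lemma is closely related to the variation diminishing property of exponential families [13]. Subharmonicity has also recently been used to prove monotonicity of shifted Gaussian expectations in the study of product inequalities [14]. We know of no earlier proof of the optimality of the chi-squared test along the lines given here.

**Differential privacy** Let $q$ map databases to $\mathbb R^d$ and have global $\ell_2$-sensitivity $\Delta_2$. The GM releases $\theta$, the value of $q$ plus $\sigma Z$, where $Z\sim\mathcal N(0,\mathbf I^d)$. For neighbouring databases $D\simeq D'$, put
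$$X=\frac{\theta-q(D)}{\sigma},\qquad \nu=\frac{q(D')-q(D)}{\sigma},\qquad \mu=\frac{\Delta_2}{\sigma}.$$
Then $X=Z$ under $D$ and $X=Z+\nu$ under $D'$, where $\|\nu\|\le\mu$ in the Euclidean norm.

A *test* is a measurable function $\phi:\mathbb R^d\to[0,1]$, giving the probability of answering "$D'$". Its *power function* is
$$\pi_\phi(\nu)=\mathbb E\,\phi(Z+\nu).$$
When $D$ is the null hypothesis, the Type-I and Type-II errors are $\pi_\phi(0)$ and $1-\pi_\phi(\nu)$. When $D'$ is the null hypothesis, they exchange roles. For each ordering, the *trade-off function* of a class of tests maps $\alpha$ to the infimum of the Type-II error among its members with Type-I error at most $\alpha$.

Following [1], two trade-off functions $f,f'$ are combined into $\mathrm C(f,f')$, the greatest convex function below $\min\{f,f'\}$. We only need the evident fact that $\mathrm C$ is monotone in both arguments. The standard normal distribution function is denoted by $\Phi$.

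## 3 Hypothesis testing in the RTM

**$\lambda$-Detection resilience** The RTM adversary can compute $X$ but does not know $\nu$. In [2], this is modelled by restricting the adversary to a class of tests $\mathscr R$.

**Definition 1** ([2], Definition 3). *A mechanism satisfies $\lambda$-Detection Resilience ($\lambda$-DR) if, for all $D\simeq D'$, the two trade-off functions $f,f'$ of $\mathscr R$ obey $\mathrm C(f,f')\ge\lambda$.*

For the GM, the combined two-sided test and the GLRT which [2] makes available to the adversary are both magnitude tests:
$$\phi_c(x)=\mathbf 1\{\|x\|>c\},\qquad c\in[0,\infty].$$
We allow $\mathscr R$ to be *any* class which contains these tests and whose members have power depending only on $\|\nu\|$. Some such restriction is necessary, since an adversary who happens to guess the direction of $\nu$ attains the ordinary DP curve on that pair of databases.

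**RTM: Formal analysis** We will in fact cover all tests, by charging each with its error in the least favourable direction. For $m\ge0$, define
$$a(\phi)=\pi_\phi(0),\qquad b_m(\phi)=\sup_{\|\nu\|=m}\bigl(1-\pi_\phi(\nu)\bigr).$$
For $\phi\in\mathscr R$, these are exactly the two errors on any pair of databases with $\|\nu\|=m$. The following lemma is our only tool.

**Lemma 1** (Boundary principle). *Let $\phi$ be a test, let $0<c<\infty$, and let $K\subset\mathbb R^d$ be compact. If $\pi_\phi\le\pi_{\phi_c}$ at some point of $K$, then $\pi_\phi\le\pi_{\phi_c}$ at some point of the boundary $\partial K$.*

The idea is that the difference $\phi_c-\phi$ has the sign of $\|x\|^2-c^2$, and multiplying $e^{\langle\nu,x\rangle}$ by $\|x\|^2$ is the same as taking its Laplacian in $\nu$. Full proofs are in Section 7.2.

## 4 Mechanism-specific analysis

**Gaussian Mechanism** Let $F_m$ be the distribution function of $\|Z+\nu\|^2$ when $\|\nu\|=m$. By definition, this is the chi-squared law with $d$ degrees of freedom and noncentrality $m^2$. Since $Z+\nu$ has a positive density, $F_m$ is an increasing bijection from $[0,\infty]$ to $[0,1]$. Hence
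$$j_m(\alpha)=F_m\bigl(F_0^{-1}(1-\alpha)\bigr)\quad\text{and}\quad j_m^{-1}(\alpha)=1-F_0\bigl(F_m^{-1}(\alpha)\bigr)\tag{1}$$
are mutually inverse decreasing bijections of $[0,1]$. At $m=\mu$, they are the functions $j_{\rm GM}$ and $j_{\rm GM}^{-1}$ in Equation (4) of [2], where the common scale factor $\sigma^2$ cancels.

**Theorem 1.** *Let $d\ge1$, $0\le m\le\mu$ and $\alpha\in[0,1]$. With minima taken over all tests,*
$$\min_{a(\phi)\le\alpha}b_m(\phi)=j_m(\alpha)\ge j_\mu(\alpha)\quad\text{and}\quad\min_{b_m(\phi)\le\alpha}a(\phi)=j_m^{-1}(\alpha)\ge j_\mu^{-1}(\alpha).\tag{2}$$
*Both minima are attained by magnitude tests. In particular, the GM satisfies $\mathrm C(j_\mu,j_\mu^{-1})$-DR, with equality for every pair of databases which attains the sensitivity.*

For $d=1$, the threshold is $c=\Phi^{-1}(1-\alpha/2)$, and we read off
$$j_\mu(\alpha)=\Pr(|Z+\mu|\le c)=\Phi(c-\mu)-\Phi(-c-\mu),$$
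which is Corollary 1 of [2].

**Other sets of shifts** The possible shifts need not form a ball. For example, coordinate-wise clipping confines them to a box. Lemma 1 does not depend on this shape.

**Corollary 1.** *Let $K$ be a compact set containing $0$, and let $\phi$ be a test with $a(\phi)\le\alpha$, where $0<\alpha<1$. Then some $\nu\in\partial K$ satisfies $1-\pi_\phi(\nu)\ge j_{\|\nu\|}(\alpha)$.*

In other words, no attack at the same level beats the magnitude test at every point of a closed surface surrounding the null hypothesis.

## 5 Comparison with earlier proofs

**The route of [2]** Lemmas 2–4 of [2] split the alternative according to the sign of the shift, verify a monotone likelihood ratio, apply the Karlin-Rubin theorem, differentiate the one-sided power and recombine the two tests. The splitting step is written for a scalar shift. Lemma 1 replaces this whole chain and treats all dimensions alike. The earlier calculation in [3] is short, but it evaluates a prescribed test at the largest shift and so makes neither of the two comparisons.

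**The classical routes** The simplest complete proof we know of is the spherical averaging argument [5, 6]. It has four steps:

1. Average the likelihood ratio over the uniform measure on a sphere.
2. Show that this average is an increasing function of $\|x\|$.
3. Apply the NP lemma to the averaged problem.
4. Prove separately that the power increases with the radius, by Anderson's inequality or by conditioning on $d-1$ coordinates.

A variant obtains steps 2–4 from the monotone likelihood ratio of the noncentral chi-squared family. It must first establish that property, and it still needs averaging to handle tests which are not rotation invariant.

**The present route** We keep only the sign comparison inside step 3. We construct no prior and no reduced experiment, so steps 1 and 2 disappear. Step 4 becomes the special case of Lemma 1 in which the competitor ignores the data. In exchange, we differentiate twice under an expectation. Rotational symmetry enters only in naming the distributions in Equation (1), which is why Corollary 1 needs no further work. The classical proof is itself short, so our saving over it lies mainly in the number of ideas and prerequisites.

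## 6 Conclusion

The optimal RTM guarantee for the Gaussian mechanism follows from one differential inequality, which identifies both the best attack and the worst pair of databases.

The approach has limitations. It uses the exponential form of the Gaussian likelihood ratio, and for Laplace noise we fall back on the classical argument. Moreover, as in [2], the guarantee does not bind an adversary with side information about the direction of the shift, so it should be reported together with the ordinary DP guarantee.

## 7 Supplementary Material

### 7.1 Additional results

The next two statements correspond to Theorems 1 and 3 of [2]. The main theorem does not depend on them, and we claim no novelty for their proofs. Compare [15] for symmetric two-sided tests and [7, 16] for the chi-squared test in high dimensions.

**Laplace Mechanism** As in the proof in [2], the query is scalar. We normalise by the noise scale $b$, so that $Z$ has density $p(x)=e^{-|x|}/2$ and $\mu=\Delta_1/b$, where $\Delta_1$ is the sensitivity.

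**Proposition 1.** *Theorem 1 holds for the scalar Laplace mechanism, with $j_m$ and $j_m^{-1}$ replaced by*
$$\ell_m(\alpha)=\begin{cases}1-\alpha\cosh m,&\alpha<e^{-m},\\-e^{-m}\sinh(\log\alpha),&\text{otherwise,}\end{cases}$$
$$\ell_m^{-1}(\alpha)=\begin{cases}\bigl(\alpha e^m+\sqrt{\alpha^2e^{2m}+1}\bigr)^{-1},&\alpha<(1-e^{-2m})/2,\\(1-\alpha)/\cosh m,&\text{otherwise.}\end{cases}$$

Equation (3) of [2] omits the factor $2$ in the exponent of the second breakpoint, although it is present in the proof there.

**Blessing of dimensionality** As in [2], consider $N$ independent Gaussian releases $X_i=Z_i+\nu$ with a common shift. The residuals $X_i-\bar X$ are independent of the mean $\bar X$, and their law does not involve $\nu$. Integrating them out turns any test into a test of $\sqrt N\bar X\sim\mathcal N(\sqrt N\nu,\mathbf I^d)$ with the same power. Theorem 1 therefore applies with $\mu$ replaced by $\sqrt\kappa$, where $\kappa=N\mu^2$.

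**Proposition 2.** *Fix $0<\alpha<1$, and put $z=\Phi^{-1}(1-\alpha)$ and $s=\kappa/\sqrt{2d}$. As $d+\kappa\to\infty$, the differences between the following four quantities tend to zero:*
$$j_{\sqrt\kappa}(\alpha),\qquad j_{\sqrt\kappa}^{-1}(\alpha),\qquad\Phi\left(\frac{z-s}{\sqrt{1+2\kappa/d}}\right),\qquad\Phi(z-s).$$

For fixed $\mu>0$, this covers growth of $d$, of $N$, or of both. The last two expressions are Equations (55) and (59) of [2]. Its displayed Equation (7) has different shift terms, which we read as misprints.

### 7.2 Proofs

**Lemma 1** (Boundary principle). *Let $\phi$ be a test, let $0<c<\infty$, and let $K\subset\mathbb R^d$ be compact. If $\pi_\phi\le\pi_{\phi_c}$ at some point of $K$, then $\pi_\phi\le\pi_{\phi_c}$ at some point of $\partial K$.*

*Proof.* Put $g=\phi_c-\phi$. If $g=0$ almost everywhere, the power functions coincide and we are done, so assume otherwise. By the form of the Gaussian density,
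$$v(\nu):=e^{\|\nu\|^2/2}\bigl(\pi_{\phi_c}(\nu)-\pi_\phi(\nu)\bigr)=\mathbb E\bigl[g(Z)\,e^{\langle\nu,Z\rangle}\bigr].$$
Since $g$ is bounded and $\|Z\|$ has all exponential moments, $v$ is smooth and we may differentiate under the expectation:
$$\sum_{i=1}^d\partial_i^2v(\nu)-c^2v(\nu)=\mathbb E\bigl[g(Z)\,(\|Z\|^2-c^2)\,e^{\langle\nu,Z\rangle}\bigr]>0.\tag{3}$$
Indeed, $0\le\phi\le1$ gives $g\ge0$ outside the ball of radius $c$ and $g\le0$ inside it. The integrand is therefore non-negative, and it is positive almost everywhere on $\{g\ne0\}$.

Let $\nu^*$ maximise $v$ on $K$. By hypothesis $v(\nu^*)\ge0$, so (3) gives $\sum_i\partial_i^2v(\nu^*)>0$. This is impossible at an interior maximum. Hence $\nu^*\in\partial K$, and $v(\nu^*)\ge0$ is the claim. $\square$

**Theorem 1.** *For $0\le m\le\mu$ and $\alpha\in[0,1]$, the relations (2) hold, with both minima attained by magnitude tests. The GM satisfies $\mathrm C(j_\mu,j_\mu^{-1})$-DR, with equality for every pair which attains the sensitivity.*

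*Proof.* Let $0<\alpha<1$ and $c^2=F_0^{-1}(1-\alpha)$. By Equation (1),
$$\pi_{\phi_c}(0)=\alpha\quad\text{and}\quad\pi_{\phi_c}(\nu)=1-j_{\|\nu\|}(\alpha).$$

*The best test.* If $a(\phi)\le\alpha$, then $\pi_\phi\le\pi_{\phi_c}$ at the origin. Lemma 1 on the ball $\{\|\nu\|\le m\}$ gives the same inequality at a point of norm $m$. Thus $b_m(\phi)\ge j_m(\alpha)$, with equality for $\phi=\phi_c$.

*The worst pair.* The constant test $\phi\equiv1-j_m(\alpha)$ has the same power as $\phi_c$ at points of norm $m$. Lemma 1 on the ball $\{\|\nu\|\le\mu\}$ gives $1-j_m(\alpha)\le1-j_\mu(\alpha)$.

This proves the first half of (2) for $0<\alpha<1$. At $\alpha=0$, every feasible test equals $\phi_\infty=0$ almost everywhere and has $b_m=1$. At $\alpha=1$, the test $\phi_0$ has $b_m=0$. The first half therefore holds on $[0,1]$.

*The reverse ordering.* If $b_m(\phi)\le\alpha$, the first half gives $j_m(a(\phi))\le b_m(\phi)\le\alpha$, so $a(\phi)\ge j_m^{-1}(\alpha)$. The magnitude test with $c^2=F_m^{-1}(\alpha)$ attains this bound. Since $j_m\ge j_\mu$ and both are decreasing bijections, $j_m^{-1}\ge j_\mu^{-1}$.

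Finally, take $D\simeq D'$ and set $m=\|\nu\|\le\mu$. Every test in $\mathscr R$ has errors $a(\phi)$ and $b_m(\phi)$ on this pair, and $\mathscr R$ contains the minimisers. Its trade-off functions are thus $j_m$ and $j_m^{-1}$. By monotonicity, $\mathrm C(j_m,j_m^{-1})\ge\mathrm C(j_\mu,j_\mu^{-1})$, with equality if $m=\mu$. $\square$

This completes the proof of the main theorem. We turn to the remaining statements.

*Proof of Corollary 1.* Apply Lemma 1 to $K$ with $c^2=F_0^{-1}(1-\alpha)$. Its hypothesis holds at the origin. $\square$

*Proof of Proposition 1.* Let $0<\alpha<1$ and $c=-\log\alpha$, so that $a(\phi_c)=\alpha$. The function
$$L(x)=\frac{p(x-m)+p(x+m)}{2p(x)}=\frac{e^{-m}}2\left(1+e^{2\min\{|x|,m\}}\right)$$
is non-decreasing in $|x|$. If $a(\phi)\le\alpha$ and $g=\phi_c-\phi$, then $g(x)(L(x)-L(c))\ge0$ for all $x$. Consequently,
$$\tfrac12\,\mathbb E\bigl[g(Z+m)+g(Z-m)\bigr]=\mathbb E[g(Z)L(Z)]\ge L(c)\,\mathbb E\,g(Z)\ge0.$$
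Since $\phi_c$ has the same power at $m$ and $-m$, it follows that
$$b_m(\phi)\ge b_m(\phi_c)=\int_{-c}^cp(x-m)\,\mathrm dx=\begin{cases}1-e^{-c}\cosh m,&m\le c,\\e^{-m}\sinh c,&m\ge c.\end{cases}$$
The right-hand side is $\ell_m(\alpha)$. Both branches decrease in $m$ and they agree at $m=c$, so $\ell_m\ge\ell_\mu$. Solving each branch for $\alpha=e^{-c}$ gives the stated inverse, whose breakpoint is $\ell_m(e^{-m})=(1-e^{-2m})/2$. The endpoints, the reverse ordering and the DR statement follow exactly as in Theorem 1. $\square$

*Proof of Proposition 2.* Let $e_1$ be the first coordinate vector. Under the two hypotheses, the standardised squared magnitude is distributed as
$$S_0=\frac{\|Z\|^2-d}{\sqrt{2d}}\quad\text{and}\quad S_1=\frac{\|Z+\sqrt\kappa\,e_1\|^2-d}{\sqrt{2d}}=S_0+s+\sqrt{2\kappa/d}\,\langle e_1,Z\rangle.$$
Their means are $0$ and $s$, and their variances are $1$ and $1+2\kappa/d$. Note that $2\kappa/d=s\sqrt{8/d}\le3s$. By passing to subsequences, it suffices to treat the case $s\to s_*\in[0,\infty]$.

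If $s_*<\infty$, then $d\to\infty$ and $\kappa/d\to0$. The central limit theorem gives $S_0\to\mathcal N(0,1)$ in law, and hence $S_1\to\mathcal N(s_*,1)$. The limiting distribution functions are continuous and strictly increasing, so the distribution functions converge uniformly and the quantiles converge. By Equation (1),
$$j_{\sqrt\kappa}(\alpha)\to\Phi(z-s_*)\quad\text{and}\quad j^{-1}_{\sqrt\kappa}(\alpha)\to1-\Phi(s_*-z)=\Phi(z-s_*).$$
The other two quantities have the same limit.

If $s_*=\infty$, threshold the standardised statistic at $s/2$. By Chebyshev's inequality, the two errors are at most $4/s^2$ and $4(1+3s)/s^2$. Both tend to zero, so $j_{\sqrt\kappa}(\alpha)$ and $j^{-1}_{\sqrt\kappa}(\alpha)$ tend to zero by (2). The other two quantities also tend to zero, because $(z-s)/\sqrt{1+3s}\to-\infty$. $\square$
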